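# How Robust Can a Training Objective Be? Minimax Bias of Neural Classifiers and the Near-Optimality of rSDNet

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust neural classifiers are usually built by changing the training objective, as in the $S$-divergence method rSDNet. We determine how much protection this strategy can give to the estimated class probabilities. An objective may be any function of the training sample and a single candidate network, which includes trimming, regularization and adversarial training. We show that the minimax bias over all objectives equals the value of an explicit linear program, and that ordinary bounded losses approach it. For $J$ classes and contamination proportion $\epsilon\to0$, this value is $(1+o(1))\{1-(\epsilon/J)^{\epsilon/2}\}$ in squared Hellinger distance, uniformly in $J$. In total variation it has order $\min\{1,\sqrt{\epsilon\log J}\}$. Thus every objective breaks down when $\epsilon\gg1/\log J$, although pairwise comparison of candidates has bias $O(\epsilon)$. With the best tuning, the density power divergence members of rSDNet miss the two optimal values by the exact asymptotic factors $e$ and $\sqrt e$. When $\epsilon$ is unknown, no fixed loss attains the optimal Hellinger order, but a cross-entropy with one learned parameter attains even the optimal constant.

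**Keywords:** Robust learning; $S$-divergences; density power divergence; minimax bias; class probability estimation.

## 1 Introduction

Neural classifiers return a probability for each class, and these probabilities are used to rank cases, weigh costs and generate samples. Training data often contain wrong labels and corrupted inputs. The most convenient response is to keep the network and the optimizer and to replace the cross-entropy by a less sensitive objective. Examples include the generalized cross-entropy (Zhang and Sabuncu, 2018), trimming (Rusiecki, 2019), loss correction (Patrini et al., 2017) and adversarial training (Madry et al., 2018).

Jana and Ghosh (2026) proposed to treat label and input contamination together through one objective. Their method, rSDNet, is built on the $S$-divergences of Ghosh et al. (2017), which contain the density power divergences of Basu et al. (1998). They obtained an excess risk bound under uniform label noise and an influence function under feature contamination. Majumdar et al. (2026) studied the consistency of these classifiers, and Roy et al. (2026) studied optimal robustness–efficiency trade-offs for minimum divergence estimators. This programme lacks a benchmark. How robust is the best possible training objective, and how far from it is rSDNet?

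The closest classical result concerns linear regression. Yohai and Zamar (1993) found the minimax bias, in the sense of Huber (1964), within a broad class of estimators defined through residuals. In classification, Bao and Takatsu (2024) showed that regret bounds for proper losses cannot control probability errors at better than a square-root rate. Błasiok et al. (2023) found a quadratic barrier for measuring calibration from predictions and labels alone.

Related limitations are known for generative models. Aiyer et al. (2026) showed that perplexity cannot rank models by total variation up to a constant factor. Rohatgi et al. (2025) showed that token-wise objectives amplify misspecification by a factor proportional to the sequence length. They also showed that the $\rho$-estimator of Baraud et al. (2017), which compares candidates in pairs, avoids this amplification. Each of these lower bounds restricts the form of the criterion.

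We assume only that the criterion scores one network at a time. We identify the resulting minimax bias for every continuous measure of error, and evaluate it for the two standard ones. Table 1 shows the leading terms.

| Method | Squared Hellinger | Total variation |
|---|---|---|
| Pairwise comparison (classical) | at most $4\epsilon$ | at most $4\epsilon$ |
| Best training objective | $\frac12\epsilon\log(J/\epsilon)$ | $\sqrt{\frac12\epsilon\log J}$ |
| rSDNet, $\lambda=0$, best $\beta$ | $\frac e2\epsilon\log(J/\epsilon)$ | $\sqrt{\frac e2\epsilon\log J}$ |
| rSDNet, fixed $\lambda\ne0$ and $\beta<1$ | does not vanish | does not vanish |

*Table 1: Worst-case bias under small contamination. The square-root constants are for $J\to\infty$.*

Section 2 sets up the framework. Section 3 states the results and their implications for tuning, and Section 4 discusses their scope. All proofs are in Appendix A.

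## 2 The minimax framework

### 2.1 Model setup and notations

Let $\Delta_J$ be the probability simplex, with vertices $e_1,\dots,e_J$ and $J\ge2$. A *predictor* is a Borel map $f:\mathbb R^p\to\Delta_J$. Under the clean law $P$, the feature $X$ has distribution $G$ and the label $Y$ has class probabilities $p^*(X)$. The sample $\mathcal S_n=((x_i,y_i))_{i\le n}$ is IID from
$$Q=(1-\epsilon)P+\epsilon H,\qquad 0<\epsilon\le\tfrac12,$$
where $H$ is arbitrary. We call $(G,p^*,H)$ a *problem*. This model covers uniform label noise, feature contamination, and adversarial perturbation of a random fraction of the inputs. Throughout,
$$r=\frac{\epsilon}{1-\epsilon},\qquad L=\log\frac J\epsilon .$$

Let $d:\Delta_J^2\to[0,\infty)$ be continuous, with $d(u,u)=0$. The error of $f$ is $d_G(p^*,f)=E_G\,d(p^*(X),f(X))$. Our main examples are
$$h(u,v)=1-\sum_j\sqrt{u_jv_j},\qquad \mathrm{tv}(u,v)=\frac12\sum_j|u_j-v_j|.$$

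### 2.2 Training objectives and their bias

A *training objective* is a sequence $T=(T_n)$ of functions $T_n(\mathcal S_n,f)\in[-\infty,\infty]$, measurable in the sample. It may use $\epsilon$, $J$ and the values of $f$ at every point of $\mathbb R^p$. It need not be an average over the observations. It is not told which other candidates $f$ will be compared with.

Define $\mathrm{Bias}_d(T)$ as the infimum of all $b\ge0$ for which
$$\sup_{d_G(p^*,f)>b}\ \Pr\{T_n(\mathcal S_n,f)\le T_n(\mathcal S_n,p^*)\}\longrightarrow0\qquad(n\to\infty).$$
The supremum is over problems and predictors, and an empty supremum is zero. For any such $b$, minimizing $T_n$ over a fixed number of candidates that include $p^*$ gives error at most $b$ with probability tending to one.

A *loss* is a bounded Borel function $\ell(v,y)$ of a probability vector and a label. We identify it with the objective $n^{-1}\sum_i\ell(f(x_i),y_i)$. Its regret and oscillation are
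$$\Lambda_\ell(u,v)=\sum_ju_j\{\ell(v,j)-\ell(u,j)\},\qquad R_\ell=\sup_{u,v,j}\{\ell(u,j)-\ell(v,j)\}.$$
For a measure $\pi$ on $\Delta_J^2$ we write $\pi[g]=\int g\,\mathrm d\pi$. The first coordinate represents the truth and the second a rival prediction.

**Lemma 2.1.** *Let $\ell$ be a loss.*

*(a) Suppose that, for some $\gamma>0$, every probability measure with $\pi[d]>b$ satisfies $\pi[\Lambda_\ell]\ge rR_\ell+\gamma$. Then $\mathrm{Bias}_d(\ell)\le b$. In particular, if $\Lambda_\ell\ge\psi(d)$ for a convex increasing bijection $\psi$ of $[0,\infty)$, then $\mathrm{Bias}_d(\ell)\le\psi^{-1}(rR_\ell)$.*

*(b) If a finitely supported probability measure satisfies $\pi[\Lambda_\ell]<rR_\ell$, then $\mathrm{Bias}_d(\ell)\ge\pi[d]$.*

### 2.3 The rSDNet objective

Let $0\le\beta\le1$, $A=1+\lambda(1-\beta)>0$ and $B=\beta-\lambda(1-\beta)>0$. Up to an additive constant, the rSDNet loss is
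$$\ell_{\beta,\lambda}(v,y)=\frac1A\sum_jv_j^{1+\beta}-\frac{1+\beta}{AB}v_y^B+\frac1B .$$
The choice $\lambda=0$ gives the density power divergence loss. The choices $\beta=0$ and $\beta=1$ give the generalized cross-entropy (up to scale) and the Brier loss, respectively.

## 3 Theoretical results

### 3.1 Minimax bias over all training objectives

For a finite measure $\pi$ on $\Delta_J^2$, put
$$\Gamma(\pi)=\sup_{0\le\ell\le1}\pi[\Lambda_\ell].$$
If $(U,V)\sim\pi$ and $Y$ is drawn from the probability vector $U$, then $\Gamma(\pi)$ is the total variation distance between the laws of $(U,Y)$ and $(V,Y)$. It measures how different the truth and the rival look when each is examined separately against the labels. Define
$$b_d^*(\epsilon,J)=\sup\{\pi[d]:\ \pi\text{ a probability measure},\ \Gamma(\pi)\le r\}.\tag{1}$$
Mass on the diagonal changes neither $\pi[d]$ nor $\Gamma(\pi)$, so measures of mass at most one may also be used in (1).

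**Theorem 3.1 (Minimax bias).**

*(a) For every $b>b_d^*$, some continuous loss with values in $[0,1]$ has $\mathrm{Bias}_d\le b$.*

*(b) For every $b<b_d^*$ and $\delta\in(0,1)$, there is an integer $M$ with the following property. For every objective $T$ and every $n$, there are a problem and predictors $f_1,\dots,f_M$, all with $d_G(p^*,f_m)>b$, such that*
$$\Pr\Big\{\min_{m\le M}T_n(\mathcal S_n,f_m)\le T_n(\mathcal S_n,p^*)\Big\}\ge1-\delta .$$
*The truth and the rivals can be taken to be softmax networks with one hidden layer of $O(n^2)$ ReLU units.*

*Consequently, $\inf_T\mathrm{Bias}_d(T)=\inf_\ell\mathrm{Bias}_d(\ell)=b_d^*(\epsilon,J)$.*

At a given contamination level, therefore, no form of trimming, regularization or adversarial training improves on the best bounded losses. Since $M$ does not depend on $n$, the failure in (b) is not caused by having too many candidates for the sample size. Nor is it an artefact of ties. The proof uses only the ordering of the scores, so it remains valid under any fixed tie-breaking order.

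**Remark 3.1.** Classical pairwise tests (Devroye and Lugosi, 2001; Baraud et al., 2017) give a useful comparison. For predictors $f,g$, evaluated at $x$, put
$$\phi_{f,g}(x,y)=\chi_y-\tfrac12\sum_j(f_j+g_j)\chi_j .$$
Take $\chi_j=\operatorname{sign}(f_j-g_j)$ for $d=\mathrm{tv}$. For $d=h$, take $\chi_j=(\sqrt{f_j}-\sqrt{g_j})/(\sqrt{f_j}+\sqrt{g_j})$, with $0/0=0$. Then $\phi_{f,g}=-\phi_{g,f}$, $|\phi_{f,g}|\le2$ and $E_P\phi_{p^*,g}=d_G(p^*,g)$.

In a finite model containing $p^*$, select the $g$ that minimizes $\max_fn^{-1}\sum_i\phi_{f,g}(x_i,y_i)$. Up to $O_P(n^{-1/2})$, this criterion is at most $2\epsilon$ at $p^*$ and at least $(1-\epsilon)d_G(p^*,g)-2\epsilon$ at $g$. The selected predictor thus has error at most $4r+O_P(n^{-1/2})$, for every $J$ and also on the problems of Theorem 3.1(b).

### 3.2 Dependence on the contamination level and the number of classes

For $v\in\Delta_J$ and $\eta\in(0,1]$, let $v^\eta_j=(1-\eta)v_j+\eta/J$. With $\mathcal D_n=\{2^{-k}:0\le k\le\log_2n\}$, define
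$$T_n^{\mathrm{ad}}(\mathcal S_n,f)=\min_{\eta\in\mathcal D_n}\Big\{-\frac1n\sum_{i=1}^n\log f^\eta_{y_i}(x_i)+\eta\log\frac{eJ}\eta\Big\}.\tag{2}$$
This is the forward-corrected cross-entropy of Patrini et al. (2017), with a uniform noise rate that is learned under a penalty. It does not involve $\epsilon$.

**Theorem 3.2 (Value of the minimax bias).**

*(a) As $\epsilon\to0$, uniformly in $J\ge2$,*
$$b_h^*(\epsilon,J)\ \sim\ \mathrm{Bias}_h(T^{\mathrm{ad}})\ \sim\ 1-(\epsilon/J)^{\epsilon/2}.$$

*(b) For all $\epsilon$ and $J$, the value $b^*_{\mathrm{tv}}(\epsilon,J)$ is within absolute constant factors of $\min\{1,\sqrt{\epsilon\log J}\}$. If $J\to\infty$ and $\epsilon\log J\to0$, then*
$$b^*_{\mathrm{tv}}(\epsilon,J)\sim\sqrt{\tfrac12\epsilon\log J}.$$

Since $b_h^*$ is nondecreasing in $\epsilon$, part (a) shows that $b_h^*\to1$ whenever $\epsilon\log J\to\infty$. Every objective can then be made to select a network whose predictions are almost singular to the truth. If the labels are sequences, $\log J$ is proportional to their length. Amplification linear in the length, found by Rohatgi et al. (2025) for token-wise objectives, therefore occurs for every objective that scores models separately.

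**Remark 3.2.** Jana and Ghosh (2026) define their population functional by placing the conditional class probabilities $q(x)$ of the data law inside the divergence. At $(\beta,\lambda)=(0,-\frac12)$, it minimizes $E_Q\,h(q(X),f(X))$. This criterion is at most $\epsilon$ at $f=p^*$. By the triangle inequality, its minimizer over a model containing $p^*$ has $h_G(p^*,f)\le4r$. Theorem 3.2 shows that no training objective, however it estimates $q$, can reproduce this guarantee uniformly over problems.

### 3.3 Near-optimality of rSDNet

**Theorem 3.3.**

*(a) If $\lambda\ne0$ and $\beta<1$, then both biases of $\ell_{\beta,\lambda}$ are bounded below by a positive constant that does not depend on $\epsilon$ or $J$.*

*(b) For $0<\beta\le1$,*
$$\mathrm{Bias}_h(\ell_{\beta,0})\le\frac12\Big\{\frac{(1+\beta)J^\beta r}{\beta}\Big\}^{1/(1+\beta)},\qquad \mathrm{Bias}_{\mathrm{tv}}(\ell_{\beta,0})\le\Big(\frac{J^\beta r}{2\beta}\Big)^{1/2}.$$

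*(c) If $\epsilon L\to0$, then $\inf_\beta\mathrm{Bias}_h(\ell_{\beta,0})\sim e\,b_h^*$, and $\beta=1/L$ attains this asymptotically.*

*(d) If $J\to\infty$ and $\epsilon\log J\to0$, then $\inf_\beta\mathrm{Bias}_{\mathrm{tv}}(\ell_{\beta,0})\sim\sqrt e\,b^*_{\mathrm{tv}}$, and $\beta=1/\log J$ attains this asymptotically.*

*(e) If $J=2$ and $\epsilon=1/(m^2+1)$ for an integer $m\ge1$, then $\mathrm{Bias}_{\mathrm{tv}}(\ell_{1,0})=b^*_{\mathrm{tv}}=1/m$.*

Part (a) is the elementary fact that these losses are not proper. It does not contradict the Fisher consistency theorem of Jana and Ghosh (2026), which concerns the functional in Remark 3.2.

Parts (c) and (d) have a common reading: a well-tuned rSDNet performs like the best possible objective facing $e$ times as much contamination. In (e), a member of rSDNet is exactly minimax. For instance, at $\epsilon=1/101$ no objective can guarantee an average probability error below $0.1$, whereas the procedure of Remark 3.1 guarantees $0.04$.

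### 3.4 Unknown contamination level

The tuning in Theorem 3.3(c) depends on $\epsilon$. The next result describes what a single loss can achieve at all levels simultaneously.

**Theorem 3.4 (Integral test).** *Fix $J$, and let $\omega$ be a concave increasing bijection of $[0,\infty)$. There is a loss $\ell$, not depending on $\epsilon$, with $\mathrm{Bias}_h(\ell)=O(\omega(\epsilon))$ as $\epsilon\to0$ if and only if*
$$\int_0^1\frac{\mathrm dt}{\omega(t)}<\infty .$$

A fixed loss can thus achieve $\epsilon\log^{1+\gamma}(1/\epsilon)$ for any $\gamma>0$, but not the minimax order $\epsilon\log(1/\epsilon)$. Objectives that are not sample averages, such as (2), do have an advantage when $\epsilon$ is unknown.

### 3.5 On the choice of tuning parameters

When class probabilities are the target, Theorem 3.3 supports $\lambda=0$. It gives $\beta=1/\log(J/\epsilon)$ for Hellinger error and $\beta=1/\log J$ for total variation. For $J=10$ and $\epsilon=0.01$, these asymptotic rules give about $0.14$ and $0.43$.

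The negative values of $\lambda$ recommended by Jana and Ghosh (2026) were chosen for classification accuracy, which is a different target. The barrier found here does not apply to accuracy. By the proof of Lemma 2.1(a), the zero–one loss has worst-case excess misclassification risk at most $r$.

## 4 Concluding remarks

Robustness obtained through the training objective has an exact limit, given by (1). Bounded losses approach this limit, and the density power divergence comes within a small explicit factor of it. To do better, a method must compare candidates with each other or use further knowledge of the model.

These are worst-case statements about how an objective ranks candidates. The lower bound uses overparameterized networks and contamination designed against the objective. It does not describe the output of a particular optimizer, or performance under uniform label noise alone. It would be useful to know how the limit changes with several labels per input, and whether the pairwise criterion of Remark 3.1 can be trained reliably with a second network as the opponent.

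## Appendix A. Proofs of the results

### A.1 Proof of Lemma 2.1

(a) Suppose $d_G(p^*,f)>b$, and let $\pi$ be the law of $(p^*(X),f(X))$ under $G$. The variable $\ell(f(X),Y)-\ell(p^*(X),Y)$ is bounded in absolute value by $R_\ell$. Its mean under $Q$ is at least
$$(1-\epsilon)(rR_\ell+\gamma)-\epsilon R_\ell=(1-\epsilon)\gamma .$$
Hoeffding's inequality gives the claim, uniformly over problems. The last assertion follows from Jensen's inequality.

(b) Realize the atoms of $\pi$ as the values of $(p^*,f)$ at distinct inputs, with $G$ carrying the corresponding weights. Let $H$ be a point mass at a further input $x_0$ with label $y_0$. Choose $y_0$, $p^*(x_0)$ and $f(x_0)$ so that $\ell(p^*(x_0),y_0)-\ell(f(x_0),y_0)$ is sufficiently close to $R_\ell$. Then $f$ has smaller $Q$-risk than $p^*$, and the law of large numbers applies. ∎

### A.2 Proof of Theorem 3.1

**Part (a).** The set $\Pi$ of probability measures with $\pi[d]\ge b$ is convex and weakly compact. If it is empty, any loss works. Otherwise, note that the supremum defining $\Gamma$ may be restricted to continuous losses. Hence $\Gamma$ is lower semicontinuous and attains its minimum on $\Pi$. This minimum exceeds $r$ because $b>b_d^*$.

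The form $\pi[\Lambda_\ell]$ is bilinear and separately continuous, and $\Pi$ is compact. The minimax theorem (Sion, 1958) therefore gives
$$\sup_{\ell\text{ continuous},\ 0\le\ell\le1}\ \min_{\pi\in\Pi}\pi[\Lambda_\ell]=\min_{\pi\in\Pi}\Gamma(\pi)>r .$$
Since $R_\ell\le1$, Lemma 2.1(a) finishes the proof.

For part (b) we need a reverse hypercontractive inequality of the kind established by Mossel et al. (2013). We include a proof of the form used here.

**Lemma A.1.** *Let $(Z_k,V_k)$, $k\le N$, be independent pairs with finitely many values. Suppose that $\Pr(V_k=w\mid Z_k)\ge\alpha\Pr(V_k=w)$ for all $k$ and $w$, where $0<\alpha<1$. Then, for every $g\ge0$,*
$$E\log E[g(\mathbf V)\mid\mathbf Z]\ge\alpha^{-1}\log E\,g(\mathbf V)^\alpha .$$

*Proof.* By a limiting argument we may assume $g>0$. For $x>0$,
$$\log\{(1-\alpha)x+\alpha\}\ge\frac{x^\alpha-1}\alpha-\alpha(x-1).\tag{3}$$
Indeed, the difference vanishes at $1$ and has derivative $\frac{1-\alpha}{(1-\alpha)x+\alpha}+\alpha-x^{\alpha-1}$. By the weighted AM–GM inequality, this is at most $\alpha(1-x^{\alpha-1})<0$ for $x<1$. For $x>1$ it is at least $(1-\alpha)/x+\alpha-x^{\alpha-1}\ge0$.

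Let $N=1$ and normalize so that $Eg(V_1)=1$. By hypothesis, $E[g(V_1)\mid Z_1]=(1-\alpha)\mathsf Kg(Z_1)+\alpha$ for a Markov kernel $\mathsf K$ that carries the law of $Z_1$ to that of $V_1$. Jensen's inequality and (3) give
$$E\log E[g\mid Z_1]\ge E\log\{(1-\alpha)g(V_1)+\alpha\}\ge\frac{Eg^\alpha-1}\alpha\ge\frac{\log Eg^\alpha}\alpha .$$

For $N>1$, write $\mathbf Z=(Z_1,\mathbf Z')$ and $\mathbf V=(V_1,\mathbf V')$, and put $\bar g(w,\mathbf Z')=E[g(w,\mathbf V')\mid\mathbf Z']$. The case $N=1$, convexity of log-sum-exp, and induction give in turn
$$\begin{aligned}\alpha E\log E[g\mid\mathbf Z]&\ge E_{\mathbf Z'}\log E_{V_1}\bar g(V_1,\mathbf Z')^\alpha\\&\ge\log E_{V_1}\exp\{\alpha E_{\mathbf Z'}\log\bar g(V_1,\mathbf Z')\}\ge\log Eg^\alpha .\qquad∎\end{aligned}$$

**Part (b).** *Step 1: discretization.* Take a probability measure with $\pi[d]>b$ and $\Gamma(\pi)\le r$. After mixing in a little mass on the diagonal, we may assume $\Gamma(\pi)<r$.

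Choose a finite set $W$ in the interior of $\Delta_J$ and a Borel map $\kappa:\Delta_J\to W$ with $\mathrm{tv}(u,\kappa u)\le\gamma$. Replace $\pi$ by
$$(1-\gamma)\,\mathrm{Law}(\kappa U,\kappa V)+\gamma\,\mathrm{Unif}(W^2).$$
For $0\le\ell\le1$ we have $\Lambda_\ell(\kappa u,\kappa v)\le\Lambda_{\ell\circ\kappa}(u,v)+2\gamma$, so $\Gamma$ increases by at most $3\gamma$. For small $\gamma$, the new $\pi$ has full support on $W^2$ and still satisfies $\pi[d]>b$ and $\Gamma(\pi)<r$. Fix $\epsilon'<\epsilon$ with $r'=\epsilon'/(1-\epsilon')>\Gamma(\pi)$.

*Step 2: contamination that equalizes the two laws.* Let $a$ and $c$ be the laws of $(U,Y)$ and $(V,Y)$ when $(U,V)\sim\pi$ and $Y$ is drawn from $U$. Let $\sigma$ be the uniform measure on $W\times\{1,\dots,J\}$ with total mass $r'-\Gamma(\pi)$. Then
$$a'=\frac{(c-a)_++\sigma}{r'},\qquad c'=\frac{(a-c)_++\sigma}{r'}$$
are probability measures with full support, and $a+r'a'=c+r'c'$. They have the same label marginal, because $a$ and $c$ do.

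Define $(C,Y,U,V)$ as follows. With probability $1-\epsilon'$, set $C=0$, draw $(U,V)\sim\pi$, and draw $Y$ from $U$. Otherwise set $C=1$, draw $(U,Y)\sim a'$, and draw $V\sim c'(\cdot\mid Y)$. This law has three properties:

1. The pairs $(U,Y)$ and $(V,Y)$ have the same distribution.
2. For some $\alpha\in(0,1)$, we have $\Pr(V=w\mid C,U,Y)\ge\alpha$ for all $w\in W$.
3. Given $C=0$ and $U$, the label $Y$ has law $U$ and is independent of $V$.

Put $M=\lceil\delta^{-1/(\alpha\delta)}\log(1/\delta)\rceil$.

*Step 3: a random problem.* Let $\bar x_k=(k,0,\dots,0)$ for $k\le N$. For $\mathbf w\in W^N$, let $f_{\mathbf w}$ be the softmax network whose $j$th logit interpolates the values $\log w_{k,j}$ piecewise linearly in the first coordinate. It needs at most $N$ ReLU units, and $f_{\mathbf w}(\bar x_k)=w_k$.

Draw $N$ independent copies $(C_k,Y_k,U_k)$. Given these, draw $V_k^1,\dots,V_k^M$ independently from the conditional law of $V$, independently over $k$. Set $p^*=f_{\mathbf U}$ and $f_m=f_{\mathbf V^m}$, and let $G$ be uniform on $\{\bar x_k:C_k=0\}$. An observation from $Q$ consists of a uniformly chosen $\bar x_k$, with label $Y_k$ if $C_k=1$ and with a fresh label drawn from $U_k$ if $C_k=0$.

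By the *configuration* we mean all the variables $C_k,U_k,V_k^m$, together with the labels $Y_k$ for which $C_k=1$. It determines $Q$, $G$, the truth and the rivals. Call it *good* if $\sum_kC_k\le\epsilon N$ and $d_G(p^*,f_m)>b$ for every $m$. A good configuration defines a problem at level $\epsilon$. By the law of large numbers, the configuration is good with probability at least $1-\delta$ once $N\ge N_0$, where $N_0$ depends on neither $n$ nor $T$. Take $N=\max\{N_0,\lceil n^2/\delta\rceil\}$.

Draw independent uniform indices $I_1,\dots,I_n$, and put $\mathcal S'=((\bar x_{I_i},Y_{I_i}))_{i\le n}$. By property 3, given the configuration, the remaining labels $Y_k$ are independent with laws $U_k$. Hence $\mathcal S'$ can be coupled with an IID sample $\mathcal S_n$ from $Q$ so that the two agree whenever the indices are distinct. This event has probability at least $1-\delta$.

*Step 4: some rival scores at least as well as the truth.* Condition on $Y_1,\dots,Y_N$ and on the indices. Then $t(\mathbf w)=T_n(\mathcal S',f_{\mathbf w})$ is a fixed function on $W^N$. By property 1, $\mathbf U$ and each $\mathbf V^m$ have the same law. Let $t_0$ be the smallest value with $\Pr\{t(\mathbf U)\le t_0\}\ge\delta$. Then $t(\mathbf U)\ge t_0$ with probability at least $1-\delta$.

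By property 2, Lemma A.1 applies with $Z_k=(C_k,U_k)$ and $g=\mathbb I(t\le t_0)$. It gives
$$E\log\frac1{\Pr\{t(\mathbf V^1)\le t_0\mid\mathbf Z\}}\le\frac1\alpha\log\frac1\delta .$$
By Markov's inequality, this conditional probability is at least $\delta^{1/(\alpha\delta)}$ outside an event of probability at most $\delta$. The rivals are IID given $\mathbf Z$, so the choice of $M$ gives $\min_mt(\mathbf V^m)\le t_0$ with probability at least $1-2\delta$.

Now remove the conditioning. With probability at least $1-5\delta$, the configuration is good, $\mathcal S'=\mathcal S_n$, and $\min_mt(\mathbf V^m)\le t(\mathbf U)$. Hence the event in the theorem has conditional probability at least $1-5\delta$ for some good configuration. Replacing $\delta$ by $\delta/5$ proves (b).

Finally, take $\delta=\frac12$ in (b). For every $n$, some single rival scores at least as well as the truth with probability at least $1/(2M)$. Thus $\mathrm{Bias}_d(T)\ge b$, and the last assertion follows. ∎

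### A.3 Proof of Theorem 3.2

The lower bounds come from martingales. For a loss $0\le\ell\le1$, put $\Phi(u)=\sum_ju_j\ell(u,j)\in[0,1]$. If $q_0,\dots,q_K$ is a martingale in $\Delta_J$, then conditioning on the past gives
$$\sum_{k=1}^KE\Lambda_\ell(q_k,q_{k-1})=E\Phi(q_0)-E\Phi(q_K)\le E\Phi(q_0)\le1.\tag{4}$$
For $K=\lceil1/r\rceil$, the average of the laws of $(q_k,q_{k-1})$ is therefore feasible in (1), and
$$b_d^*\ge\frac1K\sum_{k=1}^KE\,d(q_k,q_{k-1}).\tag{5}$$

A *subset martingale* with sizes $s_0\ge s_1\ge\cdots$ takes $q_k$ uniform on $s_k$ classes, chosen uniformly at random from the support of $q_{k-1}$. It satisfies $h(q_k,q_{k-1})=1-\sqrt{s_k/s_{k-1}}$.

**Lower bound in (a).** The target is $1-e^{-\epsilon L/2}$. It suffices to treat sequences with $\epsilon\to0$ and $\epsilon L\to c\in[0,\infty]$.

*Case $c>0$.* Here $\epsilon\log J\to c$. Fix $0<c'<c$ and an integer $s$ with $\log(e^{c'}+1/s)<c$. Let $K=\lceil1/r\rceil$, $s_K=s$ and $s_{k-1}=\lceil e^{c'}s_k\rceil$. Eventually $s_0\le s(e^{c'}+1/s)^K\le J$. By (5), $b_h^*\ge1-e^{-c'/2}$. Let $c'\uparrow c$.

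*Case $c=0$.* Fix $\theta\in(0,1)$. Let $w$ be uniform on $\{2,\dots,J\}$, and let $u(t)=(1-t)e_1+tw$. Write $[u,v]$ for the unit mass at $(u,v)$. For an integer $K$ to be chosen, define
$$\nu_k=\theta\,[u(\theta^{k-1}),u(\theta^k)]+(1-\theta)\,[e_1,u(\theta^k)],\qquad \pi_1=\theta^{-K}[u(\theta^K),e_1]+\sum_{k=1}^K\theta^{-k}\nu_k .$$
Put $g(t)=\{\Phi(u(t))-\Phi(e_1)\}/t$. Since $u(\theta^k)=\theta u(\theta^{k-1})+(1-\theta)e_1$,
$$\theta^{-k}\nu_k[\Lambda_\ell]=g(\theta^k)-g(\theta^{k-1}).$$
Also, $\Lambda_\ell(u(t),e_1)/t=\sum_jw_j\ell(e_1,j)-\Phi(e_1)-g(t)$. Summing these identities yields
$$\pi_1[\Lambda_\ell]=\sum_jw_j\ell(e_1,j)-\Phi(w)\le1-\Phi(w).\tag{6}$$

The mass of $\pi_1$ is at most $2\theta^{-K}/(1-\theta)$. Choose the largest $K$ for which this bound is at most $1/(2r)$. Using $h(e_1,u(t))\ge t/2$ and $1-\theta\ge\theta\log(1/\theta)$, we obtain
$$\pi_1[h]\ge\frac{K(1-\theta)}2\ge\frac\theta2\log\frac1\epsilon-O_\theta(1).$$

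Next, run a subset martingale from $w$, with $s_k=\lfloor\theta s_{k-1}\rfloor$ for as long as $s_{k-1}\ge1/\{\theta(1-\theta)\}$. Let $\pi_2$ be the sum of the laws of its steps $(q_k,q_{k-1})$. Every ratio $s_k/s_{k-1}$ lies in $[\theta^2,\theta]$. Hence the mass of $\pi_2$ is at most $\log J/\log(1/\theta)$, which is eventually below $1/(2r)$. The inequality $1-\sqrt x\ge\frac12\sqrt x\log(1/x)$ gives
$$\pi_2[h]\ge\frac\theta2\log J-O_\theta(1).$$

By (4), $\pi_2[\Lambda_\ell]\le\Phi(w)$. Together with (6), this gives $\Gamma(\pi_1+\pi_2)\le1$. Thus $r(\pi_1+\pi_2)$ is feasible in (1), and $b_h^*\ge\frac12\theta r\{L-O_\theta(1)\}$. Let $\theta\uparrow1$.

**Upper bound in (a).** By Theorem 3.1, it suffices to bound $\mathrm{Bias}_h(T^{\mathrm{ad}})$. The penalty $\mathrm{pen}(\eta)=\eta\log(eJ/\eta)$ is increasing on $(0,1]$. For large $n$, the grid contains a point $\eta_*\in(\epsilon/(2L),\epsilon/L]$, and $\mathrm{pen}(\eta_*)=O(\epsilon)$.

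The summands in (2) lie in $[0,\log(Jn)]$. By Hoeffding's inequality, all $2|\mathcal D_n|$ averages for $f$ and $p^*$ are within $\epsilon$ of their means with probability tending to one, uniformly over problems. Work on this event, and suppose that $f$ scores at least as well as $p^*$. Let $\eta$ attain the minimum in (2) for $f$.

On contaminated observations, the loss of $f^\eta$ is nonnegative and that of $(p^*)^{\eta_*}$ is at most $\log(J/\eta_*)$. On clean observations we use $(p^*)^{\eta_*}\ge(1-\eta_*)p^*$. It follows that
$$\begin{aligned}(1-\epsilon)E_G\mathrm{KL}(p^*\|f^\eta)+\mathrm{pen}(\eta)&\le\epsilon\log\frac J{\eta_*}-\log(1-\eta_*)+\mathrm{pen}(\eta_*)+2\epsilon\\&=(1+o(1))\epsilon L,\end{aligned}$$
where $o(1)\to0$ as $\epsilon\to0$, uniformly in $J$.

Since $\mathrm{pen}(2\epsilon)>2\epsilon L$, this forces $\eta\le2\epsilon$, and hence $h_G(f,f^\eta)\le2\epsilon$. Jensen's inequality gives $h\le1-e^{-\mathrm{KL}/2}$, and a second application gives
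$$h_G(p^*,f^\eta)\le1-e^{-(1+o(1))\epsilon L/2}=(1+o(1))(1-e^{-\epsilon L/2}).$$
Finally, $\sqrt{h_G}$ satisfies the triangle inequality, and $\epsilon=o(1-e^{-\epsilon L/2})$ uniformly in $J$. This proves (a).

**Upper bound in (b).** For $0<\eta<1$, the loss
$$\ell(v,y)=-(1-\eta)\log v_y^\eta-\frac\eta J\sum_j\log v_j^\eta$$
takes values in $[0,\log(J/\eta)]$. Its regret is $\mathrm{KL}(u^\eta\|v^\eta)\ge2(1-\eta)^2\mathrm{tv}(u,v)^2$, by Pinsker's inequality. Lemma 2.1(a) and Theorem 3.1 give
$$b^*_{\mathrm{tv}}\le(1-\eta)^{-1}\sqrt{\tfrac r2\log(J/\eta)} .$$
Take $\eta=\frac12$ for the order, and $\eta=1/\log J$ for the constant as $J\to\infty$. The bound $b^*_{\mathrm{tv}}\le1$ is trivial.

**Lower bound in (b), two classes.** Divide an edge of $\Delta_J$ into $m$ equal parts. Let $V$ have the stationary law of the reflecting simple random walk on this grid, which gives mass $1/(2m)$ to each endpoint. Let $U$ be the next position. Then $\mathrm{tv}(U,V)=1/m$. Since $U$ and $V$ have the same law,
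$$E\Lambda_\ell(U,V)=E\sum_j(U_j-V_j)\ell(V,j).$$
Interior values of $V$ contribute zero, and each endpoint contributes at most $1/(2m^2)$. Therefore, for every $J$,
$$b^*_{\mathrm{tv}}\ge1/m\quad\text{whenever } r\ge1/m^2.\tag{7}$$
In particular, $b^*_{\mathrm{tv}}\ge\sqrt r/2$.

**Lower bound in (b), many classes.** By (5), we need a martingale with large variation. The maximal order of this variation was found by Neyman (2013). To obtain the constant, we use the soft-covering argument that originates with Wyner (1975).

Let $K=\lceil1/r\rceil$, and define $s\in(0,1)$ by
$$\tfrac K2\{(1+s)\log(1+s)+(1-s)\log(1-s)\}=\log J .$$
In the stated regime, $s\to0$ and $Ks^2\sim2\log J$. Assign a word $\zeta^j\in\{\pm1\}^K$ to each class. Draw $Y$ uniformly, and then draw independent signs $\xi_k$ with means $s\zeta^Y_k$. Let $q_k$ be the posterior law of $Y$ given $\xi_1,\dots,\xi_k$, and let $\mu_k=E[\zeta_k^Y\mid\xi_1,\dots,\xi_{k-1}]$.

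Given the past, $\xi_k$ has mean $s\mu_k$, and
$$q_k(j)=q_{k-1}(j)\frac{1+s\xi_k\zeta_k^j}{1+s\xi_k\mu_k}.$$
Hence $E\,\mathrm{tv}(q_k,q_{k-1})=\frac s2(1-E\mu_k^2)$. Let $D$ be the Kullback–Leibler divergence of the law of $\xi$ from the uniform law. The chain rule and Pinsker's inequality give $D\ge\frac{s^2}2\sum_kE\mu_k^2$. By (5),
$$b^*_{\mathrm{tv}}\ge\frac s2\Big(1-\frac{2D}{Ks^2}\Big).\tag{8}$$

Now choose the words independently and uniformly. The density of $\xi$ relative to the uniform law is $J^{-1}\sum_je^{i_j}$, where $i_j=\sum_k\log(1+s\xi_k\zeta^j_k)$. Given $(Y,\zeta^Y,\xi)$, each $e^{i_j}$ with $j\ne Y$ has mean one. Moreover, $i_Y$ has mean $\log J$ and variance $O(Ks^2)$. By Jensen's inequality,
$$ED\le E\log(1+e^{i_Y}/J)\le\log2+E|i_Y-\log J|=O(\sqrt{\log J}).$$
For some choice of the words, (8) therefore gives $b^*_{\mathrm{tv}}\ge(1-o(1))\sqrt{\frac12\epsilon\log J}$.

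It follows that there are absolute constants $J_0$ and $c_0>0$ such that $b^*_{\mathrm{tv}}\ge\frac12\sqrt{\epsilon\log J}$ whenever $J\ge J_0$ and $\epsilon\log J\le c_0$. Monotonicity covers larger $\epsilon$, and (7) covers $J<J_0$. ∎

### A.4 Proof of Theorem 3.3

**(a)** Restrict to two classes. The derivative of $t\mapsto\Lambda_\ell((s,1-s),(t,1-t))$ at $t=s$ is
$$\frac{1+\beta}A\big\{s^\beta-s^B-(1-s)^\beta+(1-s)^B\big\}.$$
Here $B\ne\beta$. As $s\to0$, we have $|s^\beta-s^B|\sim s^{\min(\beta,B)}$, with exponent below one, while the last two terms sum to $O(s)$. So the derivative is nonzero for some $s$, and some pair $u\ne v$ has negative regret. Apply Lemma 2.1(b) to the unit mass at this pair.

**(b)** The loss $\ell=\ell_{\beta,0}$ is nonnegative by Young's inequality and is at most $1+1/\beta$. Both extremes occur at vertices, so $R_\ell=1+1/\beta$. Its regret is $\Lambda_\ell(u,v)=\sum_jD_\beta(u_j,v_j)$, where
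$$D_\beta(a,c)=c^{1+\beta}-\Big(1+\frac1\beta\Big)ac^\beta+\frac{a^{1+\beta}}\beta=(1+\beta)\int_c^a(a-t)t^{\beta-1}\,\mathrm dt.\tag{9}$$

We claim that $D_\beta(a,c)\ge|\sqrt a-\sqrt c|^{2+2\beta}$. By homogeneity and continuity, it suffices to take $c=1$. For $a\le1$,
$$D_\beta(a,1)\ge1-a+a\log a\ge(1-\sqrt a)^2\ge(1-\sqrt a)^{2+2\beta}.$$
For $a\ge1$, both sides of the claim vanish at $1$. Their derivatives, divided by $1+\beta$, satisfy
$$a^\beta\,\frac{1-a^{-\beta}}\beta\ge a^\beta(1-a^{-1})\ge a^\beta(1-a^{-1/2})\ge\frac{(\sqrt a-1)^{1+2\beta}}{\sqrt a}.$$
This proves the claim. The power mean inequality now gives $\Lambda_\ell\ge J^{-\beta}(2h)^{1+\beta}$.

Next, put $w(\tau)=v+\tau(u-v)$. By (9), Cauchy–Schwarz and $\sum_jw_j^{1-\beta}\le J^\beta$,
$$\Lambda_\ell(u,v)=(1+\beta)\int_0^1(1-\tau)\sum_{j:u_j\ne v_j}(u_j-v_j)^2w_j(\tau)^{\beta-1}\,\mathrm d\tau\ge2(1+\beta)J^{-\beta}\,\mathrm{tv}(u,v)^2 .$$
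Both bounds follow from Lemma 2.1(a).

**(c)** Take $\beta=1/L$ and put $y=r(1+L)\ge\epsilon$. Part (b) bounds the bias by
$$\tfrac12y\,(J/y)^{\beta/(1+\beta)}\le\tfrac12y\,(J/\epsilon)^\beta=\tfrac e2\,r(1+L).$$

For the converse, let $k=\lfloor J/2\rfloor$. Let $z(t)$ spread mass $1-t$ uniformly over $k$ classes and mass $t$ uniformly over $k$ other classes. For $t\le\frac12$, (9) gives
$$\Lambda_\ell(z(0),z(t))/R_\ell\le t\,\{\beta(t/k)^\beta+\beta k^{-\beta}t\}.$$
The first term in braces is at most $1/\{e\log(k/t)\}$. The second is at most $\sqrt t$ times the first if $\beta\le\frac12$, and at most $\sqrt{t/k}$ otherwise. As $t\to0$, the right side is therefore at most $(1+o(1))\,t/\{e\log(k/t)\}$, uniformly in $\beta$ and $k$.

Take $t=\theta e\epsilon L$ with $\theta\in(0,1)$ fixed. Then $\log(k/t)\sim L$, so the ratio is eventually below $r$ for every $\beta$. Lemma 2.1(b) gives bias at least $h(z(0),z(t))\ge t/2$. Let $\theta\uparrow1$ and use Theorem 3.2(a).

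**(d)** The upper bound is (b) with $\beta=1/\log J$. For the converse, (9) gives, for $t<\frac12$,
$$\frac{\Lambda_\ell(z(\frac12),z(\frac12+t))}{R_\ell}\le\frac{2t^2\beta(2k)^{-\beta}}{1-2t}\le\frac{2t^2}{e(1-2t)\log(2k)}.$$
The two vectors are at total variation distance $t$. Apply Lemma 2.1(b) with $t=\theta\sqrt{\frac e2\epsilon\log J}$, let $\theta\uparrow1$, and use Theorem 3.2(b).

**(e)** Here $r=1/m^2$. Part (b) gives bias at most $1/m$, and (7) with Theorem 3.1 gives the matching lower bound. ∎

### A.5 Proof of Theorem 3.4

**Necessity.** Since the bias is at most one, we may assume that $\mathrm{Bias}_h(\ell)\le C\omega(\epsilon)$ for all $\epsilon\le\frac12$. We have $R_\ell>0$, because otherwise all predictors tie. After rescaling and subtracting a function of the label, we may assume $0\le\ell\le1$ and $R_\ell=1$. Also $\Lambda_\ell\ge0$, since a pair with negative regret would keep the bias away from zero by Lemma 2.1(b).

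Take the measures $\nu_k$ of Section A.3 with $\theta=\frac12$, and put $r_k=\nu_k[\Lambda_\ell]\ge0$. Inequality (6) holds for every $K$, so
$$\sum_{k\ge1}2^kr_k\le1 .$$
Moreover, $\nu_k[h]\ge2^{-k-2}$. Let $k(\epsilon)$ be the first index with $r_k<\epsilon$. Lemma 2.1(b) gives $C\omega(\epsilon)\ge2^{-k(\epsilon)-2}$, and hence
$$\frac1{\omega(\epsilon)}\le4C\,2^{k(\epsilon)}\le8C\Big\{1+\sum_{k\ge1}2^k\,\mathbb I(\epsilon\le r_k)\Big\}.$$
The right side has integral at most $12C$ over $(0,\frac12]$.

**Sufficiency.** The function $\psi=\omega^{-1}$ is convex, so $\psi(t)/t$ is nondecreasing. Put $\varphi(t)=\psi(t)/t^2$. By Fubini's theorem,
$$\int_0^1\varphi(t)\,\mathrm dt=\int_0^{\psi(1)}\Big(\frac1{\omega(s)}-1\Big)\mathrm ds<\infty .$$
The standard construction of a proper loss from a weight function (Savage, 1971) thus gives the bounded loss
$$\ell(v,y)=\int_{v_y}^1\varphi(t)\,\mathrm dt+\sum_j\int_0^{v_j}t\varphi(t)\,\mathrm dt,\qquad \Lambda_\ell(u,v)=\sum_j\int_{v_j}^{u_j}(u_j-t)\varphi(t)\,\mathrm dt .$$

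Fix $j$ with $u_j\ne v_j$. Put $m=\max(u_j,v_j)$ and $x_j=(\sqrt{u_j}-\sqrt{v_j})^2$, so that $x_j\le\min\{m,(u_j-v_j)^2/m\}$. On the middle third of the interval between $u_j$ and $v_j$, we have $m/3\le t\le m$ and $|u_j-t|\ge|u_j-v_j|/3$. The $j$th term of the regret is therefore at least
$$\frac{(u_j-v_j)^2}{9m}\cdot\frac{\psi(x_j/3)}{x_j/3}\ge\frac13\psi(x_j/3).$$
Since $\sum_jx_j=2h$, convexity gives $\Lambda_\ell\ge\frac J3\psi\big(\frac{2h}{3J}\big)$. By Lemma 2.1(a) and the concavity of $\omega$,
$$\mathrm{Bias}_h(\ell)\le\frac{3J}2\,\omega\Big(\frac{3rR_\ell}J\Big)=O(\omega(\epsilon)).\qquad∎$$
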